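# Burst sampling and process noise in sample-based detectability of continuous-time systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sample-based incremental integral input/output-to-state stability (i-iIOSS) without a bound on the number of samples per unit time. Consider a globally Lipschitz system with linear outputs and unconstrained additive process noise that has a vector relative degree. We give a necessary and sufficient condition for exponential sample-based i-iIOSS, valid for every locally finite sampling sequence with bounded gaps. A cluster of samples acts as a measurement of output derivatives, whose number is limited both by a multiplicity of the cluster and by the relative degree. For linear systems with any noise channel, and periodic bursts of $N$ equidistant samples within a time $\varepsilon$, we determine the best gain up to constant factors. This holds for large $N$, small $\varepsilon$ and all but finitely many decay rates. An oscillator shows that a uniform lower bound on the sample-based observability matrix does not imply sample-based i-iIOSS. It also shows that, even for linear systems, this property can depend on the exponent and need not be exponential.

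## 1 Introduction

When access to a process is rare, measurements tend to come in bursts. Several blood samples may be drawn during one visit, and a sensor that wakes up briefly may record at a high rate. It is then natural to ask how far many samples can compensate for a short observation time.

Krauss, Lopez and Müller [1] introduced sample-based i-iIOSS as a detectability notion for irregularly sampled continuous-time systems, building on [2,3], and used it to prove robust stability of moving horizon estimation (MHE). For linear systems, they derive it from a uniform lower bound on the smallest singular value of the sample-based observability matrix [1, Theorems 14 and 16]. This links it to the sampling conditions of [4,5]. Their theorems also assume a bounded number of samples per window, although their definition does not. We ask what replaces the singular value test when this bound is removed.

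In discrete time, the Kalman filter covariance of a detectable, diagonalizable system with only unstable modes is comparable to the inverse information matrix of the prior and the received samples [6, Lemma 3]. Process noise only changes constants there. Recent work on sample placement treats minimax reconstruction under measurement noise [7] and singular sampling of nonlinear systems [8]. For bursts, we find that process noise decides whether the system is detectable at all.

The contributions are the following.

- For globally Lipschitz systems with linear outputs and unconstrained additive noise of a well-defined vector relative degree, we characterize exponential sample-based i-iIOSS for arbitrary sampling sets. We also derive gain estimates for periodic bursts (Section 3).
- We relate the gain to the accuracy of MHE (Section 4).
- For the linear model of [1], the singular value test becomes necessary and sufficient when it is applied to separated subsequences. For linear systems with any noise channel, we find the order of the best gain under short periodic bursts (Section 5).
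- An example shows that the bound on the number of samples cannot be dropped from the theorems of [1] (Section 6).

Several ingredients are classical. Singular filtering differentiates a noise-free output until the process noise appears [9], and the corresponding subspaces come from geometric control [10]. Limits of translated sampling sets go back to Beurling [11] and were used with prescribed multiplicities in [12]. Bunched and derivative samples of bandlimited functions are studied in [13]. Here the multiplicities are generated by the samples, and the signals are perturbed by unknown inputs.

*Notation:* $|\cdot|$ is the Euclidean norm, $\|\cdot\|_r$ the $L^r$ norm, and $D^+$ the pseudoinverse of $D$. The letter $c$ denotes positive constants that may change from line to line. We write $a\asymp b$ if $b/c\le a\le cb$.

## 2 Preliminaries and setup

We consider

$$\dot x=f(x,u)+Gw,\qquad y=Cx+v,\tag{1}$$

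with unconstrained $x\in\mathbb R^n$, $w\in\mathbb R^q$ and $v\in\mathbb R^p$. The known input $u$ takes values in a set $\mathcal U$. Both $u$ and $w$ are measurable and locally essentially bounded. The function $f$ is continuous, and it is globally Lipschitz in $x$ with a constant $L$ independent of $u$.

A *pair* consists of two solutions $x_1,x_2$ with the same $u$. We write $\Delta x=x_1-x_2$ and $\Delta w=w_1-w_2$.

**Definition 1 (Sampling set, cf. [1,2]).** Let $0=t_0<t_1<\cdots$ tend to infinity, with gaps at most $d_{\max}$. The sampling set $K$ consists of the sets $K_i=\{t_k-t_{i-1}:k\ge i\}$, $i\ge1$. It is *separated* if the gaps are bounded away from zero. A *thinning* of $K$ is the sampling set of a subsequence that contains $t_0$ and has bounded gaps.

Moving the origin to an element of $K_i$ produces another member of $K$.

**Definition 2 (Sample-based i-iIOSS [1]).** System (1) is *sample-based exponentially i-iIOSS with exponent $r$* if there are $\Gamma,\eta>0$ such that, for all pairs, all $i$ and all $t\ge0$,

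$$|\Delta x(t)|^r\le\Gamma\Big(e^{-\eta t}|\Delta x(0)|^r+\int_0^te^{-\eta(t-s)}|\Delta w(s)|^rds+\sum_{s\in K_i\cap[0,t]}e^{-\eta(t-s)}|C\Delta x(s)|^r\Big).\tag{2}$$

We then call $K$ *$r$-detecting*. The least admissible $\Gamma\in[1,\infty]$ is the *gain* $\Gamma_{r,\eta}(K)$. The system is *sample-based i-iIOSS* if (2) holds with the four powers replaced by four $\mathcal K_\infty$ functions.

In [1], the sum has separate terms for $\Delta y$ and $\Delta v$. This is equivalent, because $C\Delta x=\Delta y-\Delta v$ and $\Delta v=0$ is allowed. If $G\ne0$, exponents $r<1$ are impossible: a pulse of height $1/h$ and length $h$ moves the state by a fixed amount at cost $h^{1-r}$. We therefore take $r\ge1$.

If a thinning is $r$-detecting, then so is $K$, by Gronwall's inequality up to the first retained instant.

**Assumption 3 (Relative degree).** For each row $C_l$ of $C$ there are $\rho_l\ge1$ and rows $C_{l,0}=C_l,\dots,C_{l,\rho_l-1}$ with the following properties.

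1. For $k<\rho_l-1$, we have $C_{l,k}G=0$, and $C_{l,k}f(x,u)-C_{l,k+1}x$ does not depend on $x$.
2. If $H$ has the rows $C_{l,\rho_l-1}$, then $D=HG$ has full row rank.

The assumption holds for every $f$, with $\rho_l=1$, if $CG$ has full row rank. It holds with $\rho_l=2$ for $\ddot z=\varphi(z,\dot z,u)+w$ with measured position $z$. It also holds for every single-output linear system whose transfer function from $w$ to $y$ is nonzero. It implies that every pair satisfies

$$(C_l\Delta x)^{(k)}=C_{l,k}\Delta x,\qquad 0\le k<\rho_l.\tag{3}$$

## 3 Sample-based i-iIOSS for arbitrary sampling sets

Assumption 3 is in force throughout this section. For a finite set $F\subset\mathbb R$, let

$$\beta_k(F)=\min\Big\{\sum_{s\in F}|P(s)|^r:\ P\text{ a real monic polynomial of degree }k\Big\}.$$

Thus $\beta_0(F)$ counts the samples, and $\beta_k(F)$ measures how well they resolve a $k$-th derivative. If $F$ lies in a compact interval, the roots of a minimizer may be taken in that interval, since projecting them onto it does not increase $|P|$ there.

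For a burst $F=\{s+i\varepsilon/N:1\le i\le N\}$ with $N>k$,

$$\beta_k(F)\asymp N\varepsilon^{rk}.\tag{4}$$

The upper bound follows by placing all roots at $s$. For large $N$, a fixed fraction of the samples has distance at least $\varepsilon/c$ from any $k$ given roots, which gives the lower bound. The finitely many remaining $N$ follow by scaling.

**Definition 4 (Multiplicity function).** A sequence $(K_{i_j})$ *converges* if $\beta_k(K_{i_j}\cap I)$ has a limit in $[0,\infty]$ for every $k$ and every open interval $I\subset(0,\infty)$ with rational endpoints. Its *multiplicity function* is

$$m(t)=\min\Big\{k\ge0:\ \inf_{I\ni t}\lim_j\beta_k(K_{i_j}\cap I)=0\Big\},\qquad t>0,$$

with $\min\emptyset=\infty$. The set of all such functions is denoted by $\mathcal M_r(K)$.

Every sequence has a convergent subsequence by diagonal selection. Since $\beta_0$ is integer-valued, $S=\{t:m(t)\ge1\}$ is the set of positive limits of sequences $s_j\in K_{i_j}$. It is closed in $(0,\infty)$, and a compact subset of $(0,\infty)\setminus S$ contains no samples for large $j$.

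**Definition 5 (Limit increment).** A *limit increment* is a locally uniform limit $e$ on $[0,\infty)$ of functions $\lambda_j\Delta x_j$, where $\lambda_j>0$ and the pairs satisfy $\Delta w_j=0$. It is *invisible* for $m$ if

$$C_{l,k}e(t)=0\qquad\text{for all }l,\ t>0\text{ and }k<\min\{m(t),\rho_l\}.$$

Limit increments are locally Lipschitz, satisfy (3), and obey $|e(t)|\le e^{L|t-s|}|e(s)|$. For $f=Ax+Bu$, they are exactly the functions $e^{At}x_0$.

The next two lemmas concern scalar functions and a convergent sequence with multiplicity function $m$. The first is a sublevel estimate of van der Corput type (cf. [14]).

**Lemma 6.** *If $g\in C^k(I)$ and $|g^{(k)}|\ge\nu>0$ on a compact interval $I\supset F$, then*

$$\sum_{s\in F}|g(s)|^r\ge(\nu/k!)^r\beta_k(F).\tag{5}$$

*Consequently, suppose that $g_j\to g$ locally in $C^{\rho-1}$ and that $\sum_{s\in K_{i_j}\cap[0,T]}|g_j(s)|^r\to0$ for every $T$. Then $g^{(k)}(t)=0$ for $k<\min\{m(t),\rho\}$.*

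**Proof.** We show by induction that $|g|\ge\nu|P|/k!$ on $I$ for some monic $P$ of degree $k$. The case $k=0$ is clear. For $k\ge1$, let $z$ minimize $|g|$. Either $g(z)=0$ or $g$ has constant sign, so

$$|g(t)|\ge|g(t)-g(z)|=|t-z|\,|h(t)|,\qquad h(t)=\int_0^1g'(z+\theta(t-z))\,d\theta.$$

Since $g^{(k)}$ has constant sign, $|h^{(k-1)}|\ge\nu/k$. The induction hypothesis applies to $h$, and (5) follows.

Now suppose that $g^{(k)}(t)\ne0$ with $k<\min\{m(t),\rho\}$. Then $|g_j^{(k)}|\ge\nu>0$ on a fixed interval around $t$ for large $j$. By (5) and Definition 4, the sums cannot tend to zero. ∎

The second lemma shows that these derivatives are the only information that survives process noise. Its first step is the elementary one-dimensional case of spectral synthesis in Sobolev spaces [15].

**Lemma 7.** *Let $g^{(\rho-1)}$ be locally Lipschitz, and let $g^{(k)}(t)=0$ for all $t>0$ and $k<\min\{m(t),\rho\}$. Fix $T>1$ and $\theta>0$. For all large $j$ there is a function $\psi$, compactly supported in $(0,\infty)$ and with $\psi^{(\rho-1)}$ Lipschitz, such that*

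$$\|\psi^{(\rho)}\|_r^r+\sum_{s\in K_{i_j}\cap[1,T]}|g(s)-\psi(s)|^r\le\theta.\tag{6}$$

*If $\rho=1$, the sum can be made zero, with $\|\psi'\|_\infty$ bounded independently of $\theta$ and $j$.*

**Proof.** Let $Z$ be the set of points of $[1,T]$ at which $g,\dots,g^{(\rho-1)}$ all vanish, and let $Z_\delta$ be its open $\delta$-neighborhood. Choose a smooth $\chi$ that equals one on $Z_\delta$, is supported in $Z_{3\delta}$, and satisfies $|\chi^{(k)}|\le c\delta^{-k}$ for $k\le\rho$.

On $Z_{3\delta}$ we have $|g^{(k)}|\le c\delta^{\rho-k}$. Hence $(\chi g)^{(\rho)}$ is bounded independently of $\delta$. It vanishes almost everywhere on $Z$, because the derivative of a Lipschitz function vanishes almost everywhere on its zero set. The measure of $Z_{3\delta}\setminus Z$ tends to zero, so $\|(\chi g)^{(\rho)}\|_r\to0$. Fix $\delta$ with $\|(\chi g)^{(\rho)}\|_r^r\le\theta/2$, and put $\tilde g=(1-\chi)g$.

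By Rolle's theorem, every accumulation point of $S$ in $[1,T]$ belongs to $Z$. Thus $(S\cap[1,T])\setminus Z_\delta$ consists of finitely many isolated points $\tau$ of $S$. At each of them, $1\le m(\tau)<\rho$ and $\tilde g$ vanishes to order $m(\tau)$. Choose smooth functions $\phi_\tau$ that equal one near $\tau$ and have disjoint compact supports in $(0,\infty)$ meeting $S$ only in $\tau$.

Take a rational interval $I_\tau\ni\tau$ on which $\phi_\tau=1$. Let $P_{\tau,j}$ attain $\beta_{m(\tau)}(K_{i_j}\cap I_\tau)$, with roots in $\bar I_\tau$. Let $R_{\tau,j}$ be the Hermite interpolant of $\tilde g$ at these roots. The interpolation remainder formula gives

$$|\tilde g-R_{\tau,j}|\le c|P_{\tau,j}|\quad\text{on }I_\tau,$$

with $c$ independent of $I_\tau$ and $j$. The Newton coefficients of $R_{\tau,j}$ are bounded by $\sup_{I_\tau}|\tilde g^{(k)}|$ with $k<m(\tau)$. Therefore $\|(\phi_\tau R_{\tau,j})^{(\rho)}\|_r\le c|I_\tau|$. Set

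$$\psi=\chi g+\sum_\tau\phi_\tau R_{\tau,j}.$$

For large $j$, each sample in $[1,T]$ lies either in some $I_\tau$ or in $Z_\delta\setminus\bigcup_\tau\operatorname{supp}\phi_\tau$. On the latter set, $\psi=g$. The sum in (6) is thus at most $c\sum_\tau\beta_{m(\tau)}(K_{i_j}\cap I_\tau)$. By Definition 4, sufficiently short intervals $I_\tau$ give (6) for all large $j$.

If $\rho=1$, there are no points $\tau$, which proves the last statement. ∎

We can now state the characterization.

**Theorem 8 (Necessary and sufficient condition).** *Let Assumption 3 hold and let $r\ge1$. A sampling set $K$ is $r$-detecting if and only if every limit increment that is invisible for some $m\in\mathcal M_r(K)$ tends to zero.*

**Proof.** Steps 1 and 2 prove sufficiency. For a pair and a set $K_i$, write

$$Q(s,s')=\int_s^{s'}|\Delta w|^r+\sum_{\tau\in K_i\cap(s,s']}|C\Delta x(\tau)|^r.$$

*Step 1: contraction on a finite window.* We claim that there are $T\ge1+d_{\max}$ and $\theta>0$ such that, for all $i$ and all pairs,

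$$Q(0,T)<\theta|\Delta x(0)|^r\ \Longrightarrow\ |\Delta x(s)|^r\le\tfrac12|\Delta x(0)|^r\text{ for some }s\in K_i\cap[1,T].\tag{7}$$

Otherwise, choose counterexamples with $T=j$ and $\theta=1/j$, and put $e_j=\Delta x_j/|\Delta x_j(0)|$. By Gronwall's inequality, replacing $w_1$ by $w_2$ changes $e_j$ by an amount that tends to zero locally uniformly. The Arzelà–Ascoli theorem therefore gives a subsequence on which $e_j$ converges to a limit increment $e$. We may assume that the corresponding sets $K_{i_j}$ converge as well.

By (3) and Lemma 6, $e$ is invisible for their multiplicity function. However, every closed interval of length $d_{\max}$ in $[1,\infty)$ contains a point with $|e|^r\ge1/2$. This contradicts the hypothesis.

*Step 2: iteration.* If the premise of (7) fails, Gronwall's inequality gives $|\Delta x(s)|^r\le cQ(0,T)$ on $[0,T]$. Moving the origin repeatedly, we obtain $s_0=0$ and sampling instants $s_1,s_2,\dots$ with $1\le s_{k+1}-s_k\le T$ and

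$$|\Delta x(s_{k+1})|^r\le\tfrac12|\Delta x(s_k)|^r+cQ(s_k,s_k+T).$$

Given $t$, iterate up to the first $k$ with $s_k+T>t$, and use Gronwall's inequality on $[s_k,t]$. All windows used lie in $[0,t]$, and each time belongs to at most $T+1$ of them. This proves (2) with $\eta=(\ln2)/T$.

*Step 3: necessity.* Suppose that (2) holds and that $e$ is invisible for the multiplicity function of $(K_{i_j})$. Fix $T>1+d_{\max}$ and $\theta>0$. Lemma 7, applied to each $C_le$, gives one index $j$ and functions $\psi_l$ satisfying (6).

The set $K_{i_j}\cap[1,T]$ is finite. We can therefore choose $\lambda>0$ and a pair with $\Delta w=0$ such that

$$\max_{[0,T]}|\lambda\Delta x-e|^r+\sum_{s\in K_{i_j}\cap[1,T]}|\lambda\Delta x(s)-e(s)|^r\le\theta.$$

Let $\Psi$ have the components $\psi_l^{(\rho_l)}$, and put $F(t,z)=f(x_1+z,u)-f(x_1,u)$. Solve

$$\dot z=F(t,z)+G\tilde w,\qquad \tilde w=-D^+\big(HF(t,z)+\Psi/\lambda\big),\qquad z(0)=0.$$

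Then $x_1+z$ solves (1) with disturbance $w_1+\tilde w$, and $H\dot z=-\Psi/\lambda$. By (3), $\lambda C_lz=-\psi_l$. Gronwall's inequality gives

$$\lambda^r\big(\|z\|_\infty^r+\|\tilde w\|_r^r\big)\le c\theta\quad\text{on }[0,T],$$

where $c$ depends only on the system, $r$ and $T$.

Apply (2) to the pair $(x_1+z,x_2)$, from an instant of $K_{i_j}\cap[1,1+d_{\max}]$ to $T$, and multiply by $\lambda^r$. The integral and the sum are at most $c\theta$. Letting $\theta\to0$ yields

$$|e(T)|^r\le\Gamma e^{-\eta(T-1-d_{\max})}\max_{[1,1+d_{\max}]}|e|^r.$$

Hence $e$ tends to zero. ∎

**Corollary 9 (Thinning).** *Let Assumption 3 hold and let $K$ be $r$-detecting.*

*(a) $K$ is $r'$-detecting for all $r'\in[1,r]$.*

*(b) Suppose that all $\rho_l=1$, or that the number of samples per unit time is bounded. Then, for every $r'\ge1$, some separated thinning of $K$ is $r'$-detecting, and hence so is $K$.*

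**Proof.** (a) The $\ell^r$ norm decreases with $r$. On a common convergent subsequence, the multiplicities for $r'$ are therefore at least those for $r$. Apply Theorem 8.

(b) If the number of samples per unit time is bounded, then $\beta_1(K_i\cap I)\le c|I|^r$ for short $I$, so $m\le1$. In both cases, invisibility just means that $Ce=0$ on $S$.

Define $K^\delta$ by keeping $t_0$ and then, successively, the first instant at least $\delta$ after the last retained one. Suppose that (7), with exponent $r'$, $T=j$ and $\theta=1/j$, fails for $K^{1/j}$ for all large $j$. Step 1 then produces a limit increment that does not tend to zero and whose output vanishes at all limits of retained instants. Every instant is within $1/j$ of a retained one, so these limits include those of the unthinned sets with the same origins. This contradicts Theorem 8. Thus (7) holds for some $K^\delta$, and Step 2 applies. ∎

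The same arguments give estimates for bursts of finite size. For $d>0$ and $0<\varepsilon\le\min\{1/2,d/4\}$, let $K(d,\varepsilon,N)$ be generated by the instants

$$jd+i\varepsilon/N,\qquad j\ge0,\quad1\le i\le N.$$

**Theorem 10 (Periodic bursts).** *Let Assumption 3 hold with all $\rho_l=\rho$. Fix $d>0$ and $r\ge1$, and suppose that some limit increment does not tend to zero. Let $a\in\{0,\dots,\rho\}$ be the largest integer for which such an increment $e$ satisfies $(Ce)^{(k)}(jd)=0$ for all $k<a$ and $j\ge1$.*

*(a) If $a<\rho$, then for each sufficiently small $\eta>0$, uniformly in small $\varepsilon$ and in $N>a$,*

$$\Gamma_{r,\eta}(K(d,\varepsilon,N))\asymp\max\{1,(N\varepsilon^{ra})^{-1}\}.$$

*(b) If $G=I$ and $a=\rho=1$, then for each $\eta>0$ we have $\Gamma_{r,\eta}(K(d,\varepsilon,N))\ge1/(c\varepsilon)$, with $c$ independent of $N$ and $\varepsilon$.*

**Proof.** For the upper bound in (a), multiply the sum in $Q$ by $\Lambda=\max\{1,(N\varepsilon^{ra})^{-1}\}$. By (4), $\Lambda\beta_k$ of a burst is bounded away from zero for $k\le a$. If (7) did not hold uniformly, Step 1 would give counterexamples with $\varepsilon\to0$. By (5), the output of their limit would vanish to order $a+1$ at every $jd$, $j\ge1$. This contradicts the maximality of $a$. Step 2 now gives $\Gamma\le c\Lambda$.

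For the lower bounds, take $e$ as in the definition of $a$, and put $E_j=|e(jd)|^r$. In (a), inequality (2) passes to the limit $e$. By Taylor's formula, burst $j\ge1$ contributes at most $c\omega E_j$ to $Q$, where $\omega=N\varepsilon^{ra}$.

In (b), let $\chi$ equal one on the bursts $j\ge1$, be supported within $\varepsilon$ of them, and satisfy $|\dot\chi|\le c/\varepsilon$. Put $\psi=\chi Ce$, so that $|\psi|+|\dot\psi|\le c|e(jd)|$ near burst $j$. In pairs with $\lambda\Delta x\to e$, replace $x_1$ by $x_1-C^+\psi/\lambda$. Since $G=I$, this is a solution whose disturbance has changed by at most $c(|\psi|+|\dot\psi|)/\lambda$. In the limit, the output difference vanishes on these bursts and the values at $jd$ are unchanged. Burst $j$ thus contributes at most $c\omega E_j$, now with $\omega=\varepsilon$.

In both cases, (2) and $E_M\le cE_{M-1}$ give

$$e^{\eta Md}E_M\le\Gamma\Big(c_0+c\omega\sum_{j<M}e^{\eta jd}E_j\Big).$$

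Here $c_0$ accounts for the initial state and the first burst, and $c$ is independent of $N$ and $\varepsilon$. Hence $e^{\eta Md}E_M\le\Gamma c_0(1+c\Gamma\omega)^M$. Since $E_M\not\to0$, we obtain $c\Gamma\omega\ge e^{\eta d}-1$. Together with $\Gamma\ge1$, this completes the proof. ∎

## 4 Sample-based MHE

We record what the gain means for estimation. The scheme and its analysis adapt those of [1,16] to a general exponent. Assumption 3 is not needed.

### 4.1 Setup

Fix $K_i$, a prior $\hat x(0)$ and a horizon $M>0$. At $t\in K_i$, let $s$ be the latest element of $\{0\}\cup K_i$ with $s\le t-M$, or $s=0$ if there is none. Choose a solution $\xi$ of (1) on $[s,t]$, with disturbance $\hat w$, for which

$$J_t=e^{-\eta(t-s)}|\xi(s)-\hat x(s)|^r+\int_s^te^{-\eta(t-\tau)}|\hat w|^rd\tau+\sum_{\tau\in K_i\cap(s,t]}e^{-\eta(t-\tau)}|y(\tau)-C\xi(\tau)|^r$$

is at most twice its infimum. This is always possible, since a zero infimum is attained by the undisturbed solution from $\hat x(s)$. Set $\hat x(t)=\xi(t)$. Before the first sample and between samples, propagate $\hat x$ with zero disturbance.

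### 4.2 Robust stability analysis

**Proposition 11.** *Let $\Gamma'=2^{r+1}\Gamma_{r,\eta}(K)<\infty$, $0<\tilde\eta<\eta$ and $\Gamma'e^{-(\eta-\tilde\eta)M}\le1$. Then, for all $t\ge0$,*

$$|x(t)-\hat x(t)|^r\le\Gamma'\Big(e^{-\tilde\eta t}|x(0)-\hat x(0)|^r+\int_0^te^{-\tilde\eta(t-\tau)}|w|^rd\tau+\sum_{\tau\in K_i\cap[0,t]}e^{-\tilde\eta(t-\tau)}|v(\tau)|^r\Big).\tag{8}$$

*Conversely, let $f$ be affine in $x$. If for every $i$ some estimator satisfies (8), with common constants $\Gamma'$ and $\tilde\eta$, then $\Gamma_{r,\tilde\eta}(K)\le\Gamma'$.*

**Proof.** Between samples, the cost of the extended estimate is only discounted, so it remains at most twice the cost of the true trajectory. Apply (2) from $s$ to $t$ and use $|a-b|^r\le2^{r-1}(|a|^r+|b|^r)$. This bounds $|x(t)-\hat x(t)|^r$ by $\Gamma'$ times the cost of the true trajectory. If $s=0$, (8) follows. Otherwise $\Gamma'e^{-\eta(t-s)}\le e^{-\tilde\eta(t-s)}$, and (8) follows by induction from its validity at $s$.

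For the converse, $\Delta x$ depends only on $\Delta x(0)$, $\Delta w$ and $u$, so we may take $w_2=0$. With the prior $x_2(0)$ and noise-free data from $x_2$, (8) forces $\hat x=x_2$. The trajectory $x_1$ with $v=-C\Delta x$ produces the same data, and (8) becomes (2). ∎

## 5 Linear systems and burst sampling

Let $f=Ax+Bu$. We begin with the model of [1, Section 5], in which $G=I$.

**Theorem 12.** *Let $G=I$, let $C$ be arbitrary, and let $X_{\rm us}$ be the spectral subspace of $A$ for $\operatorname{Re}\lambda\ge0$. For every sampling set $K$, the following are equivalent.*

*(i) The system is sample-based i-iIOSS.*

*(ii) $K$ is $r$-detecting for every $r\ge1$.*

*(iii) There are a separated thinning $K'$ and $T,\bar\sigma>0$ such that*

$$\sum_{s\in K_1'\cap[t,t+T]}|Ce^{A(s-t)}x|^2\ge\bar\sigma^2|x|^2\qquad\text{for all }t\ge0,\ x\in X_{\rm us}.$$

**Proof.** After dependent rows of $C$ are deleted, Assumption 3 holds with $\rho_l=1$.

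Assume (i), and repeat Step 3 with $\lambda=1$ and $\Delta x=e$. By the last statement of Lemma 7, the sampled output difference on $[1,T]$ is zero, while $\tilde w$ is uniformly bounded and tends to zero in $L^1$. Thus $\int\gamma(|\tilde w|)\to0$ for every $\gamma\in\mathcal K_\infty$. Again every invisible increment tends to zero, and Theorem 8 gives (ii). Clearly, (ii) implies (i).

Assume (ii). By Corollary 9, some separated thinning is $2$-detecting. On $X_{\rm us}$ we have $|e^{At}x|^2\ge e^{-\eta t/2}|x|^2/c$. For a fixed large $t$ and $\Delta w=0$, the initial term in (2) can therefore be absorbed. This proves (iii) for windows that start at a sampling instant. Increasing $T$ by the largest gap covers all windows.

Finally, assume (iii). The stable component of $\Delta x$ satisfies (2) without a sum. The other component is bounded, through (iii), by the samples, the disturbance and the stable component on the last window, which contains boundedly many instants. Hence $K'$ is $2$-detecting, as in [1, Theorem 16], and Corollary 9 gives (ii). ∎

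We now allow any $G$ and drop Assumption 3. For $a,b\in\{0,1,\dots,\infty\}$, let $\mathcal V_{a,b}$ be the following subspace. A state belongs to it if some analytic $w$ with a zero of order at least $b$ at $t=0$ makes $Cx$ vanish there to order at least $a$, where $\dot x=Ax+Gw$ starts from that state.

The derivatives at zero obey $x_{k+1}=Ax_k+Gw_k$. These spaces can therefore be computed from the invariant subspace algorithm [10],

$$\mathcal V_0=\mathbb R^n,\qquad\mathcal V_{k+1}=\ker C\cap A^{-1}(\mathcal V_k+\operatorname{im}G),$$

where inverses denote preimages. The algorithm is stationary from $k=n$ on, and $\mathcal V_\infty:=\mathcal V_n$ is invariant under $A+GF$ for some $F$. With $\mathcal N_a=\bigcap_{k<a}\ker CA^k$, we have

$$\mathcal V_{a,b}=\mathcal N_a\quad(a\le b),\qquad\mathcal V_{a,b}=\mathcal N_b\cap A^{-b}\mathcal V_{a-b}\quad(a>b).\tag{9}$$

For $a=\infty$, the choice $w_k=Fx_k$ for $k\ge b$ defines an entire input.

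Fix $d,\eta>0$ and $r\ge1$, and let $X_+$ be the spectral subspace for $\operatorname{Re}\lambda>-\eta/r$. We call $(a,b)$ *aliased* if $\mathcal V_{a,b}\cap X_+$ contains a nonzero subspace invariant under $e^{Ad}$. Decreasing an index preserves aliasing. Moreover, by (9), an aliased index pair stays aliased under the replacements

$$(a,b)\to(a,\infty)\text{ if }a\le b,\qquad(a,b)\to(\infty,b)\text{ if }a\ge b+n,\qquad(a,b)\to(\infty,\infty)\text{ if }a,b\ge n.\tag{10}$$

Thus there are finitely many maximal aliased index pairs, and every aliased one lies below one of them.

**Theorem 13 (Gain of periodic bursts).** *Let $(A,G,C)$ be arbitrary, and suppose that no eigenvalue of $A$ has real part $-\eta/r$. There are $\varepsilon_0>0$ and $N_0$ such that, uniformly in $\varepsilon\le\varepsilon_0$ and $N\ge N_0$,*

$$\frac1{\Gamma_{r,\eta}(K(d,\varepsilon,N))}\asymp\omega:=\min\Big\{1,\ \min_{(a,b)\text{ aliased}}\big(N\varepsilon^{ra}+\varepsilon^{1+rb}\big)\Big\},\tag{11}$$

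*where $\varepsilon^\infty=0$.*

The two terms are the costs of hiding a state by measurement noise and by process noise. Only the first grows with $N$. The proof uses the following estimate for one burst, which is proved in the appendix.

**Lemma 14.** *Fix integers $a\ge1$ and $b\ge0$. Let $\varepsilon\le1$, let $N$ be sufficiently large, and let*

$$0<\omega\le2\min\{N\varepsilon^{r(a-1)},\varepsilon^{1+r(b-1)}\}.$$

*For a solution of $\dot x=Ax+Gw$ on $[0,\varepsilon]$, put $Q=\|w\|_r^r+\sum_{i=1}^N|Cx(i\varepsilon/N)|^r$. Then*

$$\operatorname{dist}(x(0),\mathcal V_{a,b})\le c\varepsilon|x(0)|+c(Q/\omega)^{1/r},$$

*where neither $c$ nor the threshold for $N$ depends on $\varepsilon$, $N$ or $\omega$.*

**Proof of Theorem 13.** Write $x$ and $w$ for $e^{\eta t/r}\Delta x$ and $e^{\eta t/r}\Delta w$. This replaces $A$ by $A+(\eta/r)I$, removes the discount from (2), and preserves aliasing. The flow is now exponentially expanding on $X_+$ and exponentially contracting on the complementary spectral subspace $X_-$.

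*Lower bound on the gain.* Let $(a,b)$ be a maximal aliased index pair. There is a nonzero solution $\bar x(t)=e^{At}x_0$ in $X_+$ with $\bar x(jd)\in\mathcal V_{a,b}$ for all $j$. During burst $j$, apply an input from the definition of $\mathcal V_{a,b}$, chosen linearly in $\bar x(jd)$. On this burst,

$$|w|\le c\varepsilon^b|\bar x(jd)|,\qquad|Cx|\le c\varepsilon^a|\bar x(jd)|.$$

At its end, $x-\bar x$ lies in the controllable subspace of $(A,G)$ and has norm at most $c\varepsilon^{b+1}|\bar x(jd)|$. We steer this deviation to zero within time $d/2$, at a cost of at most $c\varepsilon^{r(b+1)}|\bar x(jd)|^r$. Since $r\ge1$, (2) yields

$$|\bar x(Md)|^r\le\Gamma\Big(|x_0|^r+c\big(N\varepsilon^{ra}+\varepsilon^{1+rb}\big)\sum_{j<M}|\bar x(jd)|^r\Big).$$

By expansion, the sum is at most $c|\bar x(Md)|^r$, and $|\bar x(Md)|\to\infty$. Together with $\Gamma\ge1$, this gives $1/\Gamma\le c\omega$.

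*Upper bound on the gain.* We may assume $\omega>0$. Let $a$ and $b$ be the least nonnegative integers with $N\varepsilon^{ra}<\omega/2$ and $\varepsilon^{1+rb}<\omega/2$. Then $a\ge1$, and $(a,b)$ is not aliased. By (10), it is still not aliased after we replace $a$ by $\min\{a,2n\}$ and $b$ by $\min\{b,n\}$. The hypothesis of Lemma 14 holds by minimality, and for $b=0$ by $\varepsilon^{1-r}\ge1$. Only finitely many $(a,b)$ occur, so all constants below are uniform.

Since $(a,b)$ is not aliased, the Cayley–Hamilton theorem gives

$$|z|\le c\sum_{j=0}^{n-1}\operatorname{dist}(e^{Ajd}z,\mathcal V_{a,b}),\qquad z\in X_+.\tag{12}$$

Let $R^r$ be the undiscounted bracket in (2). The component in $X_-$ satisfies $|x_-|\le cR$ on $[0,t]$. If $t\le(n+2)d$, then $|x(t)|\le cR$.

Otherwise, $[t-(n+2)d,t]$ contains $n$ consecutive complete bursts, and on this interval $|x(s)-e^{A(s-t)}x_+(t)|\le cR$. Applying (12) and Lemma 14 to these bursts gives

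$$|x_+(t)|\le c\varepsilon|x_+(t)|+c\omega^{-1/r}R.$$

For small $\varepsilon$, this proves $\Gamma\le c/\omega$. ∎

**Remark 15.** For a single output of relative degree $\rho$, we have $\mathcal V_{a,b}=\mathcal N_{\min\{a,b+\rho\}}$. Suppose that $X_+\ne\{0\}$ is observable, and let $a$ be the largest integer for which $(a,\infty)$ is aliased. Then (11) reads

$$\Gamma_{r,\eta}\asymp\max\big\{1,\ (N\varepsilon^{ra})^{-1},\ \varepsilon^{-1-r(a-\rho)}\big\}.$$

If $a<\rho$, sufficiently many samples keep the gain bounded as the bursts shrink. If $a\ge\rho$, the gain diverges for every choice of $N$, and samples beyond $N\approx\varepsilon^{1-r\rho}$ improve it by at most a constant factor.

## 6 Example

Consider the oscillator

$$\dot x_1=x_2+gw_1,\qquad\dot x_2=-x_1+w_2,\qquad y=x_1+v,$$

where subscripts now denote components. For $g=1$ we have $G=I$ and $\rho=1$. For $g=0$ the noise is a force and $\rho=2$. Given $\alpha>0$, sample at

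$$j\pi+i\varepsilon_j/N_j,\qquad j\ge0,\quad 1\le i\le N_j,\qquad\varepsilon_j=\frac1{j+5},\quad N_j=\lceil2\varepsilon_j^{-\alpha}\rceil.$$

Every window of length $2\pi$ contains a complete burst. For an undisturbed solution of norm $X$, one of the two components has modulus at least $X/2$ throughout that burst.

**The bound on the number of samples is needed.** Let $g=1$ and $\alpha=2$. By (4) and (5), an undisturbed solution satisfies $\sum|x_1(s)|^2\ge X^2/c$ on every such window. The rank and singular value hypotheses of [1, Theorem 14] therefore hold.

However, a separated thinning eventually retains at most one instant per burst, and these instants approach $\pi\mathbb Z$. The solution $(\sin t,\cos t)$ violates Theorem 12(iii). Hence the system is not sample-based i-iIOSS.

**The exponent matters.** Let $g=0$. If $r>\alpha$, move the origin to the end of burst $j$ and let $j\to\infty$. By (4), the multiplicity is one at the positive multiples of $\pi$ and zero elsewhere. Then $(\sin t,\cos t)$ is invisible, so $K$ is not $r$-detecting.

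Now let $0<r\le\alpha$, $t\ge2\pi$ and $X=|\Delta x(t)|$. Either $\int_{t-2\pi}^t|\Delta w|\ge X/4$, or one component of $\Delta x$ has modulus at least $X/4$ throughout a burst in that window. In the second case, $\sum|\Delta x_1(s)|^r\ge X^r/c$ by (4) and (5), whose proofs are valid for all $r>0$. For $t<2\pi$, we have $X\le|\Delta x(0)|+\int_0^t|\Delta w|$. Thus

$$K\text{ is }r\text{-detecting}\iff1\le r\le\alpha.$$

For $\alpha=3/2$, Proposition 11 shows that MHE with absolute-value costs satisfies (8) with $r=1$. No estimator satisfies (8) with $r=2$ uniformly in the starting instant.

**The property need not be exponential.** Let $g=0$ and $\alpha<1$. The preceding alternative, with $r=\alpha$, proves sample-based i-iIOSS. The function on the left of (2) is $\min\{s,s^\alpha\}$, the function in the sum is $s^\alpha$, and the other two are linear. Yet (2) fails for every exponent.

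**Bursts of fixed size.** For $K(\pi,\varepsilon,N)$ and $r=2$, Remark 15 gives

$$\Gamma\asymp\max\{1,(N\varepsilon^2)^{-1}\}\quad(g=0),\qquad\Gamma\asymp\max\{\varepsilon^{-1},(N\varepsilon^2)^{-1}\}\quad(g=1).$$

For systems with inputs, this effect is not confined to exceptional periods. Replace the restoring force by $-ux_1$ with $u\in[1,4]$. For every $d\ge\pi/2$, some constant input makes $d$ a multiple of the half-period. For $g=1$, Theorem 10(b) then gives $\Gamma\ge1/(c\varepsilon)$ for every $N$.

## 7 Conclusion

For globally Lipschitz systems of the form (1) with a vector relative degree, we characterized exponential sample-based i-iIOSS without restricting the local sampling rate. Clusters reveal output derivatives, but only those of order below the relative degree of the process noise. With relative degree one, detectability is always carried by a separated subsequence. For linear systems under short periodic bursts, the invariant subspace algorithm determines the order of the gain without any assumption on the relative degree. Arbitrary sampling sets for systems without a relative degree, as well as constrained disturbances, are not covered by these results.

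## Appendix: Proof of Lemma 14

Put $y=Cx$, $s_i=i\varepsilon/N$ and $\zeta=(Q/\omega)^{1/r}$. All norms refer to $[0,\varepsilon]$. Hölder's inequality and the hypothesis on $\omega$ give

$$\|w\|_1\le2\varepsilon^b\zeta,\qquad\frac1N\sum_i|y(s_i)|+\frac1N\|w\|_1\le4\varepsilon^{a-1}\zeta.\tag{13}$$

We first pass from the samples to the whole burst. Write $y=P+h+\varrho$, where $P$ is the Taylor polynomial of degree $a-1$ of the free response and $h$ is the forced response. With Var denoting total variation,

$$\|\varrho\|_\infty\le c\varepsilon^a|x(0)|,\qquad\|h\|_\infty+\operatorname{Var}h\le c\|w\|_1.$$

For $\phi=P+h$, comparison with the right endpoint of each sampling interval yields

$$\varepsilon^{-1}\|\phi\|_1\le\frac1N\sum_i|\phi(s_i)|+\frac1N\operatorname{Var}\phi.$$

By scaling and equivalence of norms on polynomials of degree below $a$,

$$\operatorname{Var}P\le c\varepsilon^{-1}\|P\|_1\le c\big(\varepsilon^{-1}\|\phi\|_1+\|h\|_\infty\big).$$

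For large $N$, the term $\|\phi\|_1$ on the right can be absorbed. Then (13) gives

$$\varepsilon^{-1}\|y\|_1\le c\varepsilon^{a-1}\big(\zeta+\varepsilon|x(0)|\big).\tag{14}$$

Next, fix a smooth $\varphi$ with compact support in $(0,1)$ and integral one. Define the averaged derivatives

$$x_k=(-1)^k\varepsilon^{-k-1}\int_0^\varepsilon\varphi^{(k)}(t/\varepsilon)\,x(t)\,dt,$$

and define $w_k$ and $y_k$ in the same way. Integration by parts gives $x_{k+1}=Ax_k+Gw_k$ and $y_k=Cx_k$. By (13) and (14),

$$|x_0-x(0)|+\sum_{k<b}|w_k|+\sum_{k<a}|y_k|\le c\big(\zeta+\varepsilon|x(0)|\big).$$

The recursion defines a linear map

$$(x_0,w_0,\dots,w_{a+b})\longmapsto\big((w_k)_{k<b},(y_k)_{k<a}\big)$$

between finite-dimensional spaces. This map does not depend on $\varepsilon$ or $N$. The distance of a vector from its kernel is at most a constant times the norm of its image, and the kernel projects onto $\mathcal V_{a,b}$ in the first coordinate. Hence $\operatorname{dist}(x_0,\mathcal V_{a,b})\le c(\zeta+\varepsilon|x(0)|)$, and the same bound holds for $x(0)$. ∎
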